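# THE PRICE OF MISSPECIFICATION IN ORACLE-EFFICIENT PAC LEARNING OF LOW-RANK MDPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Markov decision processes (MDPs) with unknown representations can be learned at the minimax rate from a maximum-likelihood estimation (MLE) oracle, provided that the model class contains the true dynamics. We remove this assumption and determine the cost. Suppose that a class $\Theta$ of rank-$d$ kernels approximates the environment within $\chi^2$-divergence $\xi^2$. The environment need not have low rank, and $\xi$ is unknown. Using MLE and polynomial additional computation, we find a policy with suboptimality $\epsilon+O(H^{3/2}\sqrt A\,\xi)$, where $H$ is the horizon and $A$ is the number of actions. The error floor contains neither the rank nor any logarithm. Up to an additive polynomial burn-in, the episode count remains minimax optimal: $\widetilde O(H^3dA\log|\Theta|/\epsilon^2)$ for time-homogeneous MDPs and $\widetilde O(H^4dA\log|\Theta|/\epsilon^2)$ otherwise. Without the burn-in, the rank enters the floor only through a term quadratic in $\xi$. We also prove that every learner with polynomially many episodes and MLE calls has a floor of $\Omega(H^{3/2}\sqrt A\,\xi)$. The optimal floor is thus determined up to an absolute constant.

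## 1 Introduction

Low-rank MDPs model reinforcement learning problems in which a linear representation of the dynamics must itself be learned (Agarwal et al., 2020). Huang & Cheng (2026) recently settled their probably approximately correct (PAC) sample complexity up to logarithms, using MLE as the only optimization oracle. Their theorem requires the true kernel to belong to the model class. Continuous dynamics are typically only approximately low rank (Huang et al., 2026), and Huang and Cheng leave misspecified classes as an open direction.

Two obstacles arise. First, exploratory data are spread over about $dA$ directions, and a global MLE may place its entire approximation error in one of them. A direct extension of the realizable analysis therefore multiplies the misspecification by $\sqrt{dA}$. If rank $d$ gives approximation error $d^{-c}$ with $c\le1/2$, such a guarantee never improves as the rank grows.

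Second, the natural remedy is to reweight the data toward each direction, but the weights must come from a misspecified model. An error of mass $\xi^2$ can overwhelm a region of mass $1/d$. A reweighted sample may then bear little resemblance to its intended target. We therefore ask:

*What is the smallest error floor attainable with an MLE oracle, and is it compatible with the minimax sample complexity?*

Our results are as follows.

- **Algorithm.** We fit one model that is accurate on many reweighted subsamples simultaneously. The oracle is called only on multisets of observed transitions.
- **Upper bounds.** With the episode budget of Huang & Cheng (2026), the floor is $O(H^{3/2}\sqrt A\,\xi)+\widetilde O(H^2dA\xi^2)$. Setting $\xi=0$ recovers their two PAC bounds. An additive burn-in removes the quadratic term for every $\xi$.
- **Lower bound.** A floor of $\Omega(H^{3/2}\sqrt A\,\xi)$ is unavoidable with polynomially many episodes and oracle calls. This holds at rank three, even for exact MLE on arbitrary weighted synthetic data.

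Planning in the best model of the class would lose only $O(H^{3/2}\xi)$, by Lemma 11. Oracle access thus costs a factor $\Theta(\sqrt A)$ relative to this benchmark. Our main new device is a certificate that checks a reweighted sample through its *successor* distribution. A sample that passes may differ from its target, but it supplies the data needed one stage later.

### 1.1 Related work

**Model-based representation learning.** FLAMBE (Agarwal et al., 2020), REP-UCB (Uehara et al., 2022) and Opt-AC (Huang et al., 2026) learn low-rank models by MLE. We borrow their uniform-action data collection. The closest work is Huang & Cheng (2026). Our exploration phase adapts their radius, their first-mark trajectory comparison and their zonotope volume argument.

**Misspecification.** LSVI-UCB has a floor linear in $d$ for known features (Jin et al., 2020). For approximately linear value functions with many actions, a factor of about $\sqrt d$ is necessary (Du et al., 2020; Lattimore et al., 2020). Amortila et al. (2024a) show that least squares amplifies misspecification under distribution shift. They avoid this amplification under coverability by a pairwise minimax procedure, and leave its computational side open. In contextual bandits, regression oracles give a factor $\sqrt A$ (Foster & Rakhlin, 2020). Krishnamurthy et al. (2021) prove such a factor necessary for average misspecification and a restricted family of action rules. Our lower bound concerns uniform misspecification and arbitrary oracle algorithms.

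**Reweighting and planning.** Our fitting subroutine is a likelihood version of scaled minimax regret optimization (Agarwal & Zhang, 2022); see also multi-group learning (Tosh & Hsu, 2022). We use the balance weights of Veach & Guibas (1995) and core-set planning in the style of Yin et al. (2022).

Table 1: Episode counts and error floors. Here $\Xi=\log(2|\Theta|/\delta)$ in the homogeneous setting and $\Xi=H\log(2|\Theta|/\delta)$ otherwise. LSVI-UCB needs only total-variation closeness. Theorem 4 defines $N_0$.

| Result | Features | Oracle | Episodes | Error floor |
|---|---|---|---|---|
| LSVI-UCB | Known | None | $\widetilde O(H^4d^3/\epsilon^2)$ | $\widetilde O(H^2d\xi)$ |
| Huang & Cheng | Unknown | MLE | $\widetilde O(H^3dA\Xi/\epsilon^2)$ | Requires $\xi=0$ |
| Theorem 3 | Unknown | MLE | $\widetilde O(H^3dA\Xi/\epsilon^2)$ | $O(H^{3/2}\sqrt A\xi)+\widetilde O(H^2dA\xi^2)$ |
| Theorem 4 | Unknown | MLE | $\widetilde O(H^3dA\Xi/\epsilon^2)+N_0$ | $O(H^{3/2}\sqrt A\xi)$ |
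| Theorem 9 | Unknown | MLE | Any polynomial | $\Omega(H^{3/2}\sqrt A\xi)$ |

## 2 Preliminaries and problem formulation

**Notation.** The symbol $\lesssim$ hides absolute constants. The notation $\widetilde O$ hides logarithms of $H,d,A,1/\epsilon$ and $\Xi$. We write $x=(s,a)$, and $U$ is the uniform action distribution. All functions are measurable, and finite measures are identified with their densities. Put $p(f)=\int pf$, $[Pf](x)=\int P(s|x)f(s)\,ds$ and $\gamma P=\int P(\cdot|x)\gamma(dx)$.

For finite measures let $D^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The function $D$ is a metric. Its square is subadditive over mixtures and does not increase under a Markov kernel. For probability laws, $D^2\le D_{\rm TV}\le\sqrt2D$. We repeatedly use
$$p\le2q+2(\sqrt p-\sqrt q)^2,\qquad p(f)\le2q(f)+4D^2(p,q)\quad(0\le f\le1).\tag{1}$$

**Episodic MDPs.** The environment has $A$ actions, horizon $H\ge2$, initial state $s_1$, known rewards $r_h\in[0,1]$ and kernels $P_h^\star$. It is *time-homogeneous* if the kernels coincide. We prepend dummy stages $-1$ and $0$ at state $s_1$, where every true or fitted kernel is the point mass at $s_1$.

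Let $P^\pi$ be the trajectory law of policy $\pi$ under $P$. Let $V^\pi$ be its true value and $V^\star=\sup_\pi V^\pi$. For nonnegative functions $u_h$, define
$$C_P^\pi(u)=\mathbb E_{P,\pi}\min\Big\{1,\sum_hu_h(x_h)\Big\}.$$
A subscript $\star$ stands for $P^\star$.

**Definition 1 (Low-rank class).** A finite class $\Theta$ of kernels has rank $d$ if every member factors as $P(s'|x)=\phi(x)^\top\mu(s')$, with $\|\phi(x)\|\le1$ and $\|\int\mu f\|\le\sqrt d$ for all $0\le f\le1$.

**Assumption 2 (Approximate realizability).** The class $\Theta$ has rank $d$. For each $h$, some $\bar P_h\in\Theta$ satisfies
$$\int\frac{P_h^\star(s|x)^2}{\bar P_h(s|x)}\,ds\le1+\xi^2\qquad\text{for all }x.$$

This implies $D^2(P_h^\star(\cdot|x),\bar P_h(\cdot|x))\le\xi^2$. In the homogeneous setting we take the same $\bar P_h$ for all $h\ge1$. Foster et al. (2024a) use a similar $\chi^2$ condition for misspecified MLE.

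**MLE oracle.** Given a list of transitions, the oracle returns a member of $\Theta$ whose total log-likelihood is within $\log(|\Theta|/\delta)$ of the maximum. The learner can evaluate the density and factors of a returned kernel, and can sample from it. This is the access model of Huang & Cheng (2026). Otherwise the learner knows only $d$ and an upper bound on $|\Theta|$.

## 3 Algorithm and sample complexity

We give two reward-free algorithms. Algorithm 1 has the minimax budget, and Algorithm 2 handles large misspecification.

Let $J$ be a large polynomial specified in Appendix A.1, and put $\ell=\log(J^2|\Theta|/\delta)$. For a large absolute constant $C_0$, let $n$ be the least positive integer with
$$n\ge C_0H^3dA\Lambda\ell/\epsilon^2,\qquad\Lambda=\log(1+2nd).$$
Both algorithms take a guess $\xi\in[n^{-1/2},(HA)^{-1/2}]$. Section 4.1 removes the need for it.

**Subroutines.** A *fitted model* is a sequence of kernels, each a uniform mixture of polynomially many oracle outputs. For a fitted model $\widehat P$, write
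$$\hat e_h(x)=D^2(\widehat P_h(\cdot|x),P_h^\star(\cdot|x)),\qquad\hat f_h(s)=\max_a\hat e_h(s,a).$$
Define $\tilde e_h,\tilde f_h$ likewise for $\widetilde P$. Appendix E implements three subroutines.

- PLAN approximately maximizes $C_Q^\pi(u)$, or the reward, in a fitted model $Q$.
- COVER returns a distribution $\omega_h$ covering the stage-$h$ pairs reachable in $Q$.
- LOCALFIT takes data and a distribution over weight functions. It returns one kernel that is accurate under almost all of these weights.

**Exploration with sealed data.** Divide the stages into groups: $\{1\}$ and $\{2,\dots,H\}$ in the homogeneous setting, and singletons otherwise. Both $P_{h-1}^\star$ and $P_h^\star$ are constant within a group.

To collect a *window* for a group, draw one of its stages $h$ uniformly, follow the current policy through stage $h-1$, and then act uniformly. The window has *head* $y=x_{h-1}$ and *tail* $(s_h,a_h,s_{h+1})$. An *open* window is used immediately. Of a *sealed* window, only the head is used during exploration.

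Set $\beta=\ell+n\xi^2$, $L=A\beta$ and $\mathcal T=\{1/n,2/n,\dots,1\}$. Given a model $\widehat P$ and pseudo-counts $\widehat N_h$, define for $h\in[H]$
$$u_{h-1}(x)=\min\Big\{1,\ \min_{t\in\mathcal T}\Big[tL+\int\big(\widehat P_{h-1}(\cdot|x)-t\widehat N_h\big)_+\Big]\Big\},\tag{2}$$
$$w_{h,x,t}(s)=\min\big\{1,\ \widehat P_{h-1}(s|x)/(t\widehat N_h(s))\big\}.\tag{3}$$
Weights are zero wherever their denominator vanishes.

**Algorithm 1: Exploration followed by local refitting**

1. For $k=1,\dots,n$:
   - For each group, fit $P^-$ by MLE on the transitions $(y,s_h)$ of its open windows. Fit the group's kernel $\widehat P_h$ by MLE on their tails.
   - Set $\widehat N_h=\sum_{i<k}P^-(\cdot|y_i)$, where $y_i$ are the group's sealed heads.
   - Compute $\pi_k=\mathrm{PLAN}(\widehat P,u)$ using (2). Estimate $C_{\widehat P}^{\pi_k}(u)$ within $\xi^2$ by simulation.
   - For each group, independently collect one open and one sealed window with $\pi_k$.
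2. Restore the round $k$ with the smallest estimate, and compute covers $\omega_h$ of its model.
3. For each group, run LOCALFIT on its first $k-1$ sealed tails. Use the weights (3), with $h$ uniform in the group, $x\sim\omega_{h-1}$ and $t$ uniform in $\mathcal T$.
4. Return the resulting model $\widetilde P$.

**Certified reweighting.** Set $m=\lceil d/\xi^2\rceil$ and $n_2=\lceil Ad^2m^2\ell/\xi^2\rceil$. For pairs $z_1,\dots,z_m$, define
$$W[P;z_1,\dots,z_m](s)=\frac{mP(s|z_1)}{\sum_{i=1}^mP(s|z_i)}\in[0,m].\tag{4}$$
To *probe* a policy $\pi_j$, do the following at every stage $h$. Fit $P_{j,h}$ by MLE on $n_2$ independent on-policy transitions, and draw fresh on-policy pairs $z_2,\dots,z_m$. For a stage-$h$ pair $x$, put
$$p_{j,x}=P_{j,h}(\cdot|x),\qquad w_{j,x}=W[P_{j,h};x,z_2,\dots,z_m].$$

**Algorithm 2: Certified reweighting**

Probe an arbitrary policy $\pi_0$. For $k=1,\dots,m$:

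1. For $h=1,\dots,H$, fit $\widetilde P_h$ by LOCALFIT as follows.
   - For each $j<k$, collect $n_2$ fresh episodes of each of two types. Type I follows $\pi_j$ through stage $h-1$, and type II through stage $h-2$. Later actions are uniform.
   - To draw a weight, choose $j$ and a type uniformly. The weight vanishes on all other episodes. Covers refer to the already fitted prefix of $\widetilde P$.
   - For type I, draw $x\sim\omega_{h-1}$ and use $w_{j,x}(s_h)/m$.
   - For type II, draw $x\sim\omega_{h-2}$ and independent $z_1,\dots,z_m\sim p_{j,x}\times U$. Use $w_{j,x}(s_{h-1})w'(s_h)/m^2$, where $w'=W[\widetilde P_{h-1};z_1,\dots,z_m]$.
2. For each $j<k$ and $-1\le h\le H-2$, draw $n_2$ fresh stage-$(h+1)$ states $s^i$ under $\pi_j$, with uniform actions $a^i$. For stage-$h$ pairs $x$, set
$$\hat q_{j,x}=\frac1{n_2}\sum_iw_{j,x}(s^i)\widetilde P_{h+1}(\cdot|s^i,a^i),\qquad q'_{j,x}=(p_{j,x}\times U)\widetilde P_{h+1},$$
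$$u_h(x)=\min\Big\{1,\ \min_{j<k}\big[D^2(\widetilde P_h(\cdot|x),p_{j,x})+A\,D^2(\hat q_{j,x},q'_{j,x})\big]\Big\}.\tag{5}$$
3. Compute $\pi_k=\mathrm{PLAN}(\widetilde P,u)$ and probe it.

Return the model $\widetilde P$ of a uniformly random round.

## 4 Theoretical guarantees

Let $0<\epsilon\le1$ and $0<\delta<1$, and let $\Xi$ be as in Table 1. Both theorems hold under Assumption 2 with $\xi\ge0$ unknown. The letter $C$ denotes an absolute constant.

**Theorem 3 (Minimax budget).** *There is a learner that uses $\widetilde O(H^3dA\Xi/\epsilon^2)$ episodes and, with probability at least $1-\delta$, returns a policy $\hat\pi$ with*
$$V^\star-V^{\hat\pi}\le\epsilon+CH^{3/2}\sqrt A\,\xi+CH^2dA\Lambda\,\xi^2.$$

**Theorem 4 (Optimal error floor).** *There is a learner that uses $\widetilde O(H^3dA\Xi/\epsilon^2)+N_0$ episodes and, with probability at least $1-\delta$, returns a policy $\hat\pi$ with*
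$$V^\star-V^{\hat\pi}\le\epsilon+CH^{3/2}\sqrt A\,\xi.$$
*Here $N_0=\widetilde O\big(H^6A^6d^{16}\log(2|\Theta|/\delta)\log(2/\delta)\big)$.*

We have not optimized $N_0$. The leading episode count matches the realizable lower bounds of Huang & Cheng (2026, Theorems 9 and 10) in $H,d,A,1/\epsilon$ and $\log|\Theta|$, up to logarithms and within their parameter ranges.

**Computational complexity.** Both learners use $\mathrm{poly}(H,d,A,1/\epsilon,\Xi)$ MLE calls, fitted-model queries and arithmetic operations.

### 4.1 Proof overview

**Local fitting.** A *record* consists of an input $o$, which determines a pair $z$, and a next state whose conditional law given $o$ is $P_h^\star(\cdot|z)$. For a collection of records, let $\rho(f)=\sum_i\mathbb Ef(o_i)$. Appendix A.1 defines the term *negligible*.

**Lemma 5 (LOCALFIT).** *Fix a sampleable distribution over weights $w(o)\in[0,1]$, and suppose that the records are independent. With probability $1-O(\delta/J)$, LOCALFIT returns a fitted kernel such that all but a negligible fraction of weights satisfy*
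$$\rho(w\tilde e_h)\le42\big(\xi^2\rho(w)+\ell\big).\tag{6}$$

We call a weight *regular* if it satisfies (6). The approximation term in (6) scales with the mass of the subsample rather than that of the whole data set.

**Computation in a fitted model.** Call a $[0,1]$-valued function *estimable* if, at any point, it can be estimated with mean absolute error $\zeta$ in time polynomial in $1/\zeta$ and the problem parameters.

**Lemma 6 (COVER and PLAN).** *The functions (2) and (5) are estimable. Given a fitted model $Q$, each of the following can be computed in polynomial time with probability $1-O(\delta/J)$.*

1. *From $Q_1,\dots,Q_{h-1}$, a sampleable $\omega_h$ with $\sup_\pi\mathbb E_{Q,\pi}f(x_h)\le M\omega_h(f)+\xi^2$ for all $0\le f\le1$. Here $M$ is polynomial.*
2. *For estimable $u$, a policy $\pi$ with $\sup_{\pi'}C_Q^{\pi'}(u)\le2C_Q^\pi(u)+\xi^2$.*
3. *A policy that is $H\xi^2$-optimal for the reward in $Q$.*

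**Model error.** The next two statements assume that Assumption 2 holds with the guess $\xi$. They are proved in Appendices B and C.

**Proposition 7.** *Algorithm 1 uses $4n$ episodes in the homogeneous setting and $2Hn$ otherwise. Outside the failure event of Appendix A.1,*
$$\sup_\pi D_{\rm TV}(\widetilde P^\pi,P^{\star\pi})\lesssim\sqrt{HA}\,\xi+\sqrt{HdA\Lambda\ell/n}+HdA\Lambda(\xi^2+\ell/n).$$

**Proposition 8.** *Algorithm 2 uses $O(HAd^6\ell/\xi^{10})$ episodes, and*
$$\mathbb E\sup_\pi D^2(\widetilde P^\pi,P^{\star\pi})\lesssim HA\xi^2.$$

**Combining the bounds.** We now prove both theorems. Planning in a model obtained with guess $\xi'$ gives a gap of at most $2H\sup_\pi D_{\rm TV}(\widetilde P^\pi,P^{\star\pi})+H\xi'^2$. If the true $\xi$ exceeds $\frac12(HA)^{-1/2}$, both theorems are trivial, so assume otherwise.

Run Algorithm 1 for every guess $2^in^{-1/2}\le(HA)^{-1/2}$, $i\ge0$, and plan in each model. One guess lies in $[\xi,\max\{2\xi,n^{-1/2}\}]$. Evaluate each policy within $\epsilon/4$, using $O(H^2\ell/\epsilon^2)$ episodes, and return the best. Proposition 7 gives Theorem 3 when $C_0$ is large.

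Put $\xi_1=1/(d\Lambda\sqrt{HA})$. For $\xi\le\xi_1$, the quadratic term in Theorem 3 is at most the linear term. To cover $\xi>\xi_1$, also run Algorithm 2 independently $\lceil\log_2(4/\delta)\rceil$ times for every guess that is at least $\xi_1$. By Proposition 8 and Markov's inequality, with probability at least $1-\delta/4$ some run yields a gap of $O(H^{3/2}\sqrt A\xi)$. Compare these additional policies at accuracy $H^{3/2}\sqrt A\xi_1$, and enter the winner into the final evaluation. The additional episodes number at most $N_0$. This proves Theorem 4. □

## 5 Lower bounds

We now allow exact MLE on any finite weighted list of real or synthetic transitions. All other computation is unrestricted. The output policy makes no further oracle calls, as in our upper bounds.

**Theorem 9 (Oracle lower bound).** *Let $H\ge4$, $A\ge2$ and $0<\xi\le(HA)^{-1/2}$, and let $Q\ge2$ be an integer. There is a family of time-homogeneous instances satisfying Assumption 2 with $d=3$ and*
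$$\log|\Theta|\lesssim\frac{\log Q\,\log(QHA)}{H^2\xi^4}$$
*with the following property. Every learner that uses at most $Q$ episodes and $Q$ oracle calls has, on some instance,*
$$\mathbb P\big(V^\star-V^{\hat\pi}\ge H^{3/2}\sqrt A\,\xi/4000\big)\ge1/10.$$

For fixed $H,A,\xi$, the budget $Q$ is superpolynomial in $\log|\Theta|$. The floor in Theorem 4 is therefore optimal among oracle-efficient learners.

The construction hides one accurate model among sparse decoys. The accurate model gains likelihood on a $1/A$ fraction of the actions and loses a little everywhere. A diffuse query rejects it, while a concentrated query is fitted at least as well by a decoy. Appendix D gives the proof.

## 6 Conclusion

With unknown representations and an MLE oracle, the optimal error floor for low-rank model classes is $\Theta(H^{3/2}\sqrt A\,\xi)$. It is attained with the minimax leading-order sample complexity. We do not know whether the burn-in in Theorem 4 can be removed. Our results also require uniform $\chi^2$ closeness, and do not cover total-variation or on-average misspecification.

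## A Parameters and basic inequalities

### A.1 Numerical parameters

Apart from the internal work of LOCALFIT, all sample sizes and call counts are polynomial in $H,d,A,1/\epsilon,\Xi$ and $\log J$. So are the mixture sizes and the constant $M$. A quantity is *negligible* if it is at most such a polynomial divided by $J$. We take $J$ polynomially large, so that every negligible quantity below is at most $1/n\le\xi^2$.

Each subroutine call and concentration bound fails with conditional probability $O(\delta/J)$. Their union, the *failure event*, thus has probability at most $\delta/n$.

For adapted $Y_i\in[0,1]$, the standard multiplicative martingale bounds
$$\sum_iY_i\le2\sum_i\mathbb E[Y_i|\mathcal F_{i-1}]+\ell,\qquad\sum_i\mathbb E[Y_i|\mathcal F_{i-1}]\le2\sum_iY_i+2\ell\tag{7}$$
each fail with probability at most $e^{-\ell}$.

### A.2 Likelihood and trajectory bounds

**Lemma 10 (Likelihood).** *At each of $n'$ steps, a pair $z_i$ is drawn and is kept or discarded, and then $s_i'\sim P_h^\star(\cdot|z_i)$ is drawn. Let $I$ be the kept indices, and put*
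$$\mathcal L(P)=\sum_{i\in I}\log P(s_i'|z_i),\qquad\rho(f)=\sum_i\mathbb E[f(z_i)\mathbf 1\{i\in I\}|\mathcal F_{i-1}].$$
*Write $e_P(z)=D^2(P(\cdot|z),P_h^\star(\cdot|z))$. With probability at least $1-(|\Theta|+1)e^{-\ell}$, for every $P\in\Theta$,*
$$\rho(e_P)\le\tfrac12[\mathcal L(P_h^\star)-\mathcal L(P)]+\ell,\qquad\mathcal L(P_h^\star)-\mathcal L(\bar P_h)\le|I|\xi^2+\ell.$$
*In particular, the oracle output has $\rho(e_P)\le2(n'\xi^2+\ell)$.*

*Proof.* Consider the factor that equals $\sqrt{P/P_h^\star}$ at a kept observation and one otherwise. Its conditional mean is $1-\mathbb E[e_P(z_i)\mathbf 1\{i\in I\}|\mathcal F_{i-1}]$. Hence $\exp(\frac12[\mathcal L(P)-\mathcal L(P_h^\star)]+\rho(e_P))$ has mean at most one. By Assumption 2, so does $\exp(\mathcal L(P_h^\star)-\mathcal L(\bar P_h)-|I|\xi^2)$. Apply Markov's inequality and a union bound. The last claim uses that the oracle tolerance is at most $\ell$. □

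We use the Hellinger chain rule (Foster et al., 2024b, Lemma D.2). For two sequence laws, $D^2$ is at most seven times the expected sum of the conditional squared distances, with the expectation under either law.

**Lemma 11 (Trajectories).** *Let $P,Q$ be kernel sequences and $e_h(x)=D^2(P_h(\cdot|x),Q_h(\cdot|x))$.*

*(a) Suppose that $\{\tau\le h\}$ is determined by the history through $x_h$. Put $S=\mathbb E_{P,\pi}\sum_{h<\tau,\,h\le H}e_h(x_h)$ and $p=P^\pi(\tau\le H)$. Then*
$$D_{\rm TV}(P^\pi,Q^\pi)\le p+\sqrt{14S},\qquad D^2(P^\pi,Q^\pi)\le2p+14S,\qquad p\le2Q^\pi(\tau\le H)+28S.$$

*(b) We have $D^2(P^\pi,Q^\pi)\le16C_P^\pi(e)$ and $C_Q^\pi(u)\le2C_P^\pi(u)+4D^2(P^\pi,Q^\pi)$.*

*(c) If $Y_h\ge0$, $Z_h$ is adapted to a filtration $\mathcal G_h$, and $\mathbb E[Y_h|\mathcal G_h]\le Z_h$, then $\mathbb E\min\{1,\sum Y_h\}\le2\mathbb E\min\{1,\sum Z_h\}$.*

*Proof.* (a) Let $R$ use $P_h$ for $h<\tau$ and $Q_h$ afterwards. Coupling gives $D_{\rm TV}(R,P^\pi)\le p=R(\tau\le H)$. The chain rule gives $D^2(R,Q^\pi)\le7S$. The three claims follow from the triangle inequalities and (1).

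(b) For the first claim, let $\tau$ be the first stage at which the running sum of $e_h$ exceeds one. The second claim is an instance of (1).

(c) This is Lenglart's argument. Take expectations in
$$\min\Big\{1,\sum_hY_h\Big\}\le\mathbf 1\Big\{\sum_hZ_h>1\Big\}+\sum_hY_h\mathbf 1\Big\{\sum_{i\le h}Z_i\le1\Big\}.\qquad\square$$

### A.3 Low-rank geometry

Part (a) below is the pushforward coverability of low-rank kernels (Amortila et al., 2024b), obtained from a barycentric spanner (Awerbuch & Kleinberg, 2008). Part (b) adapts Lemma 15 of Huang & Cheng (2026).

**Lemma 12.** *(a) Every mixture $P$ of members of $\Theta$ has an envelope, that is, a probability density $\nu$ with $P(\cdot|x)\le2d\nu$ for all $x$.*

*(b) For $P\in\Theta$ and pairs $y_1,\dots,y_n$, there are functions $\sigma_k$, depending only on $y_1,\dots,y_{k-1}$, such that*
$$P(\cdot|x)\le\sigma_k(x)\Big(\nu+\sum_{i<k}P(\cdot|y_i)\Big),\qquad\sum_{k\le n}\log(1+\sigma_k(y_k))\le d\Lambda.$$
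*Both statements also hold for the dummy kernel.*

*Proof.* The rows of one kernel span a space of dimension $r\le d$. Choose rows $b_1,\dots,b_r$ whose absolute determinant is at least half the supremum. By Cramer's rule, every row has coefficients in $[-2,2]$ in this basis. Take $\nu=\sum_jb_j/r$. For a mixture, average the envelopes.

For (b), let $\sigma_k(x)$ be the gauge of $P(\cdot|x)$ with respect to the zonotope
$$Z_k=\frac1r\sum_j[-b_j,b_j]+\sum_{i<k}[-P(\cdot|y_i),P(\cdot|y_i)].$$
Every element of $Z_k$ is bounded pointwise by $\nu+\sum_{i<k}P(\cdot|y_i)$, which gives the first claim.

Put $p=P(\cdot|y_k)$. By symmetry and convexity, the longest chord of $Z_k$ parallel to $p$ is the central one, of length $2\|p\|/\sigma_k(y_k)$. Adding $[-p,p]$ extends every such chord by $2\|p\|$. Thus $\operatorname{vol}Z_{k+1}\ge(1+\sigma_k(y_k))\operatorname{vol}Z_k$. Finally, $Z_{n+1}\subseteq(1+2nr)Z_1$. □

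**Lemma 13 (Reweighting).** *Let $P$ have an envelope, let $z_1,\dots,z_m$ be independent draws from $\gamma$, and put $w=W[P;z_1,\dots,z_m]$. For every fixed finite measure $\rho$,*
$$\mathbb ED^2(w\rho,P(\cdot|z_1))\le2D^2(\rho,\gamma P)+2d/m.$$

*Proof.* Put $\hat\rho=\frac1m\sum_iP(\cdot|z_i)$, so that $P(\cdot|z_1)=w\hat\rho$. The left side equals $\frac12\mathbb E\int w(\sqrt\rho-\sqrt{\hat\rho})^2$. By symmetry in the $z_i$, it is at most $\mathbb ED^2(\rho,\hat\rho)$. The envelope gives $\operatorname{Var}\hat\rho(s)\le2d\nu(s)(\gamma P)(s)/m$. Hence
$$\mathbb ED^2(\hat\rho,\gamma P)\le\frac12\int\frac{\operatorname{Var}\hat\rho}{\gamma P}\le\frac dm.\tag{8}$$
The triangle inequality completes the proof. □

## B Proof of Proposition 7

Put $\eta=HLd\Lambda/n=HdA\Lambda(\xi^2+\ell/n)$.

**Step 1: control the pseudo-counts.** Fix a round and a stage $h\ge1$. Define $N_h$ and $\bar N_h$ like $\widehat N_h$, with $P_{h-1}^\star$ and $\bar P_{h-1}$ in place of $P^-$. Consider the variables
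$$e_{P^-}(y_i)\qquad\text{and}\qquad\frac1A\sum_a[P_{h-1}^\star\hat e_h(\cdot,a)](y_i).$$
Open and sealed windows have the same conditional law. With the fitted kernels held fixed, Lemma 10 therefore bounds each sum of conditional means by $2\beta$. By (7) and a union bound over $\Theta$, each realized sum is at most $5\beta$. Subadditivity, Assumption 2 and (1) now give
$$D^2(\widehat N_h,N_h)+D^2(\widehat N_h,\bar N_h)\lesssim\beta,\qquad\widehat N_h(\hat f_h)+\bar N_h(\hat f_h)\lesssim L.\tag{9}$$
In particular, (2) implies
$$[\widehat P_{h-1}\hat f_h]\lesssim u_{h-1}.\tag{10}$$

**Step 2: sum the radii.** Apply Lemma 12(b) to $\bar P_{h-1}$ and the group's sealed heads. Put $\psi_k=\min\{1,L\sigma_k\}$. By (1) and (9),
$$[P_{h-1}^\star\hat f_h]\le2[\bar P_{h-1}\hat f_h]+4\xi^2\lesssim\psi_k+\xi^2.$$
Write $\hat p,\bar p$ for the rows of $\widehat P_{h-1},\bar P_{h-1}$ at $x$, and let $\sigma=\sigma_k(x)$. Two uses of (1) give
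$$\hat p\le4\sigma\widehat N_h+2\sigma\nu+4\sigma\Big(\sqrt{\bar N_h}-\sqrt{\widehat N_h}\Big)^2+2\big(\sqrt{\hat p}-\sqrt{\bar p}\big)^2.$$
If $4\sigma\le1$, round $4\sigma$ up to a point of $\mathcal T$ and use it in (2). Since $\xi^2\le L/n$, we obtain $u_{h-1}\lesssim\psi_k+\hat e_{h-1}+L/n$. This inequality is trivial if $4\sigma>1$. Consequently,
$$S_k:=\mathbb E_{\star,\pi_k}\sum_{h=1}^H\big(\hat e_h(x_h)+u_{h-1}(x_{h-1})\big)\lesssim\sum_{h=1}^H\mathbb E_{\star,\pi_k}\psi_k(x_{h-1})+\frac{HL}n,$$
where $\psi_k$ refers to the group of $h$.

A group $g$ contributes $|g|\,\mathbb E[\psi_k(y_k)|\mathcal F_{k-1}]$ to the last sum. Moreover $\psi_k\le2L\log(1+\sigma_k)$. Lemma 12(b) and (7) therefore give $\sum_kS_k\lesssim n\eta$.

**Step 3: pass to all policies.** The chain rule and Lemma 11(b) give $C_{\widehat P}^{\pi_k}(u)\lesssim S_k$. By Lemma 6, the selected round has $\sup_\pi C_{\widehat P}^\pi(u)\lesssim\eta$. Equation (10) and Lemma 11(b,c) then bound both $C_{\widehat P}^\pi(\hat e)$ and $D^2(\widehat P^\pi,P^{\star\pi})$ by $O(\eta)$, for every $\pi$.

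Condition on everything used before refitting. The sealed tails remain independent, and their input laws sum to $N_h\times U$. Lemma 5 therefore applies.

Let $B_{h-1}$ be the set of pairs $x$ for which some weight $w_{h,x,t}$ is irregular. Its $\omega_{h-1}$-measure is at most $Hn$ times a negligible quantity. By Lemma 6, every policy visits it under $\widehat P$ with probability at most $2\xi^2$. Lemma 11(b) yields
$$\sup_\pi C_\star^\pi(u+\hat e+\mathbf 1_B)\lesssim\eta.\tag{11}$$

**Step 4: bound the refitted error.** Fix $x\notin B_{h-1}$ with $u:=u_{h-1}(x)<1$. Let $t$ attain the minimum in (2), so that $tL\le u$. Put $w=w_{h,x,t}$ and $\alpha_x=twN_h$.

Since $tw\widehat N_h\le\hat p$, (1) and (9) give $\alpha_x(1)\lesssim1+t\beta\lesssim1$. Regularity of $w$ gives
$$\alpha_x(\tilde f_h)\lesssim A\xi^2\alpha_x(1)+At\ell\lesssim A\xi^2+u\ell/\beta.\tag{12}$$
Next, $\hat p=tw\widehat N_h+(\hat p-t\widehat N_h)_+$. Applying (1) twice, we find $r_x\ge0$ such that
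$$P_{h-1}^\star(\cdot|x)\le4\alpha_x+r_x,\qquad r_x(1)\lesssim t\beta+u+\hat e_{h-1}(x)\lesssim u+\hat e_{h-1}(x).$$
The set $E_x=\{s:P_{h-1}^\star(s|x)>8\alpha_x(s)\}$ thus has probability at most $2r_x(1)$ under $P_{h-1}^\star(\cdot|x)$. For all other $x$, put $E_x=\varnothing$.

**Step 5: compare trajectories.** Let $\tau$ be the first $h\ge1$ such that $x_{h-1}\in B_{h-1}$, or $\sum_{i<h}u_i(x_i)\ge1$, or $s_h\in E_{x_{h-1}}$. By (11) and Lemma 11(c), $P^{\star\pi}(\tau\le H)\lesssim\eta$.

Before $\tau$, the true transition density is at most $8\alpha_x$. Therefore (11) and (12) give
$$\mathbb E_{\star,\pi}\sum_{h<\tau}\tilde e_h(x_h)\lesssim HA\xi^2+\frac\ell\beta C_\star^\pi(u)\lesssim HA\xi^2+\frac{HdA\Lambda\ell}n.$$
The total-variation bound in Lemma 11(a) proves the proposition. □

## C Proof of Proposition 8

Let $\rho_{j,h+1}$ be the true law of $s_{h+1}$ under $\pi_j$. For a stage-$h$ pair $x$, define
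$$\alpha_{j,x}=w_{j,x}\rho_{j,h+1},\qquad v_{j,h}(x)=D^2(p_{j,x},P_h^\star(\cdot|x))+D^2(\alpha_{j,x},p_{j,x}),$$
$$V_{k,h}=\min\Big\{1,\ A\min_{j<k}v_{j,h}\Big\}.$$
The functions $V_{k,h}$ are nonincreasing in $k$ and vanish at the dummy stages. The failure event has probability at most $\xi^2$, so it contributes at most $\xi^2$ to the claimed expectation.

**Step 1: each probe is accurate under its own policy.** Let $\gamma$ be the true law of $x_h$ under $\pi_k$. Lemma 10 gives $\mathbb E\gamma(e_{P_{k,h}})\lesssim\xi^2$. Also $D^2(\rho_{k,h+1},\gamma P_{k,h})\le\gamma(e_{P_{k,h}})$. By Lemma 13, $\mathbb E\gamma(v_{k,h})\lesssim\xi^2$. Hence
$$\mathbb E\big[\mathbb E_{\star,\pi_k}V_{k+1,h}(x_h)\big]\lesssim A\xi^2.\tag{13}$$

**Step 2: isolate exceptional pairs.** Fix round $k$, and put
$$q_{j,x}=(\alpha_{j,x}\times U)\widetilde P_{h+1},\qquad q_{j,x}^\star=(\alpha_{j,x}\times U)P_{h+1}^\star.$$
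Define $b_h(x)$ by summing the following three terms over $j<k$ and truncating at one:

- the indicator that the type I weight for $(j,x)$ is irregular at stage $h+1$;
- the conditional probability that the type II weight for $(j,x)$ is irregular at stage $h+2$;
- the sampling error $D^2(\hat q_{j,x},q_{j,x})$.

The first term is omitted for $h=-1$, and the last two for $h=H-1$.

By Lemmas 5 and 6, the first two terms contribute at most $2\xi^2$ to $\sup_\pi\mathbb E_{\widetilde P,\pi}b_h(x_h)$. For the third term, the calculation in (8) with weights at most $m$ gives $\mathbb ED^2(\hat q_{j,x},q_{j,x})\le dm/n_2$ for each $x$.

Under every policy, the fitted law of $x_h$ is at most $2dA(\nu\times U)$, where $\nu$ is the envelope of $\widetilde P_{h-1}$. At the dummy stages take $\nu$ to be the point mass. This envelope is fixed before the samples defining $\hat q$ are drawn. The third term thus contributes at most $2Ad^2m^2/n_2\le2\xi^2$ in expectation. Therefore
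$$\varepsilon_k:=\sum_h\sup_\pi\mathbb E_{\widetilde P,\pi}b_h(x_h)\qquad\text{satisfies}\qquad\mathbb E\varepsilon_k\lesssim H\xi^2.\tag{14}$$

We now drop the indices $(j,x)$. Since $m^2\ell/n_2\le\xi^2$, regular weights of types I and II respectively satisfy
$$(\alpha\times U)(\tilde e_{h+1})\lesssim\xi^2(1+\alpha(1)),\qquad(w'q^\star\times U)(\tilde e_{h+2})\lesssim\xi^2(1+q^\star(w')).\tag{15}$$
Let $\lambda$ be either $\alpha$ or $w'q^\star$, and let $p_0$ be any probability density. By (1), $\lambda(1)\le2+4D^2(\lambda,p_0)$. Since $A\xi^2\le1$, (1) and (15) imply, at the corresponding stage,
$$p_0(\tilde f)\le C\big(A\xi^2+D^2(\lambda,p_0)\big).\tag{16}$$

**Step 3: the certificate controls every policy.** We claim that
$$\mathbb E_{s\sim\widetilde P_h(\cdot|x)}\max_a[\widetilde P_{h+1}\tilde f_{h+2}](s,a)\lesssim A\xi^2+u_h(x)+Ab_h(x).\tag{17}$$
Write $u=u_h(x)$ and $b=b_h(x)$. We may assume that both are less than one, so all type I weights at $x$ are regular. Take the minimizing $j$ in (5). Then
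$$D^2(q,q')\le2b+2u/A\le4.$$
By (1), $\alpha(1)=q(1)\le18$. Subadditivity and (15) give $D^2(q^\star,q)\le(\alpha\times U)(\tilde e_{h+1})\lesssim\xi^2$. It follows that $D^2(q^\star,q')\lesssim\xi^2+u/A+b$.

Apply Lemma 13 with kernel $\widetilde P_{h+1}$, sampling law $p\times U$ and measure $q^\star$. This gives
$$\mathbb E_{z_1,\dots,z_m}D^2\big(w'q^\star,\widetilde P_{h+1}(\cdot|z_1)\big)\lesssim\xi^2+u/A+b.$$
The type II weight is regular except with probability at most $b$. Using (16) with $p_0=\widetilde P_{h+1}(\cdot|z_1)$, we get
$$\mathbb E_{z\sim p\times U}\Big([\widetilde P_{h+1}\tilde f_{h+2}](z)-CA\xi^2\Big)_+\lesssim\xi^2+u/A+b.$$
Passing from the uniform action to the maximum multiplies only this positive part by $A$. This proves (17) with $p$ in place of $\widetilde P_h(\cdot|x)$. Since $D^2(\widetilde P_h(\cdot|x),p)\le u$, (1) gives (17) itself.

Now apply Lemma 11(c) under $\widetilde P$, conditioning two stages back. Lemma 11(b) and the guarantee of PLAN give
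$$\sup_\pi D^2(\widetilde P^\pi,P^{\star\pi})\lesssim HA\xi^2+A\varepsilon_k+C_{\widetilde P}^{\pi_k}(u).\tag{18}$$

**Step 4: bound the certificate under $\pi_k$.** Data processing gives $D^2(q,q')\le D^2(\alpha,p)\le v_{j,h}(x)$. The triangle inequality in (5) therefore yields
$$u_h\lesssim\tilde e_h+V_{k,h}+Ab_h.\tag{19}$$
If $b_h(x)<1$, apply (16) with $\lambda=\alpha$ and $p_0=P_h^\star(\cdot|x)$, and minimize over $j$. Since $\tilde f\le1$, this gives
$$[P_h^\star\tilde f_{h+1}](x)\lesssim A\xi^2+V_{k,h}(x).$$

Put $R_k=HA\xi^2+A\varepsilon_k+\sum_h\mathbb E_{\star,\pi_k}V_{k,h}(x_h)$. Apply Lemma 11(a) with $P=P^\star$ and $Q=\widetilde P$, letting $\tau$ be the first $h\ge1$ with $b_{h-1}(x_{h-1})=1$. We have $S\lesssim R_k$ and $\widetilde P^{\pi_k}(\tau\le H)\le\varepsilon_k$.

Hence $P^{\star\pi_k}(\tau\le H)$ and $D^2(P^{\star\pi_k},\widetilde P^{\pi_k})$ are both $O(R_k)$. So is $C_\star^{\pi_k}(\tilde e)\le P^{\star\pi_k}(\tau\le H)+S$. By (19) and Lemma 11(b), $C_{\widetilde P}^{\pi_k}(u)\lesssim R_k$. Thus (18) is $O(R_k)$.

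**Step 5: sum over rounds.** Fix $h\ge1$, and let $F_k=V_{k,h}-V_{k+1,h}\ge0$. Let $\nu$ be the envelope of $\bar P_{h-1}$. Applying (1) to $\max_aF_k(\cdot,a)$ gives
$$\mathbb E_{\star,\pi_k}F_k(x_h)\le4d\sum_a\nu(F_k(\cdot,a))+4\xi^2.$$
Since $\sum_kF_k\le1$, the average over the $m$ rounds is at most $4dA/m+4\xi^2\le8A\xi^2$. Together with (13) and (14), this gives $\frac1m\sum_k\mathbb ER_k\lesssim HA\xi^2$. The algorithm uses $O(Hm^2n_2)$ episodes, which is the stated count. □

## D Proof of the oracle lower bound

**Step 1: construct the instances.** The states are $s_1$, a set of $S=10^3(QH)^2$ contexts, and absorbing states $+1$ and $-1$. The absorbing states pay one and zero respectively. All other states pay $1/2$. From $s_1$, every action leads to a uniform context.

For a function $g$ on context–action pairs, the kernel $P_g$ moves from $x$ to $y\in\{\pm1\}$ with probability $(1+yg(x))/(2H)$. Otherwise it moves to a uniform context. Every row is a mixture of three fixed distributions, so Definition 1 holds with $d=3$.

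Set $\gamma=\sqrt H\xi/4$, $\Delta=\gamma\sqrt{A/8}$ and $m=\lceil128\gamma^{-4}\log(10^3Q)\rceil$. Independently for each pair $x$, let $g^\star(x)$ equal each of $\pm\Delta$ with probability $1/(2A)$, and zero otherwise. Let $\bar g(x)=g^\star(x)\pm\gamma$, with an independent uniform sign.

The environment is $P_{g^\star}$. Since $|\bar g|\le1/2$, its $\chi^2$-divergence from $P_{\bar g}$ at $x$ is
$$\frac{\gamma^2}{H(1-\bar g(x)^2)}\le\xi^2.$$
A *decoy* is a kernel $P_g$ for which $g$ has at most $m$ nonzero entries, all in $\{0,\pm\Delta\}+\{\pm\gamma\}$. Let $\Theta$ consist of $P_{\bar g}$ and all decoys. Then $\log|\Theta|\lesssim m\log(SA)$, as claimed. The oracle breaks ties in favor of decoys, in a fixed order.

**Step 2: compute the posterior.** Consider an auxiliary experiment in which the oracle maximizes over decoys only. Its answers reveal nothing about $(g^\star,\bar g)$. Given the transcript, the entries at different pairs therefore remain independent.

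With probability at least $1-10^{-3}$, no context is visited twice. As long as this holds, each pair has at most one observed absorbing outcome $y$. Its posterior then has density $1$ or $1+yg^\star(x)$ relative to the prior. Hence $|\mathbb E\bar g(x)|\le\Delta^2/A=\gamma^2/8$ and $\mathbb E\bar g(x)^2\ge\gamma^2$. Using $\log(1+z)\le z-z^2/4$ for $|z|\le1/2$, we get
$$\mathbb E\log(1+y\bar g(x))\le-\gamma^2/8\qquad\text{for both }y=\pm1.\tag{20}$$

**Step 3: the oracle hides the accurate model.** Only context-to-absorbing transitions distinguish the kernels. Suppose that a query gives them weights $W_{x,y}\ge0$, and put
$$W_x=\sum_yW_{x,y},\qquad Z_x=\sum_yW_{x,y}\log(1+y\bar g(x)).$$
If at most $m$ pairs have positive weight, some decoy ties with $P_{\bar g}$.

Otherwise let $\omega>0$ be the $m$th largest $W_x$. Consider the decoy that equals $\bar g$ on those of the $m$ heaviest pairs where $Z_x>0$, and is zero elsewhere. The log-likelihood of $P_{\bar g}$ exceeds that of this decoy by at most
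$$\sum_{x:W_x>0}Z_x\min\{1,\omega/W_x\}.$$
Put $a_x=\min\{W_x,\omega\}$. Given the transcript, the summands are independent and bounded by $a_x$ in absolute value. By (20), their means are at most $-a_x\gamma^2/8$. Also $(\sum a_x)^2/\sum a_x^2\ge\sum a_x/\omega\ge m$.

By Hoeffding's inequality, the sum is positive with probability at most $e^{-m\gamma^4/128}\le1/(10^3Q)$. The real and auxiliary experiments can therefore be coupled to agree with probability at least $0.998$.

**Step 4: bound the value.** For every policy,
$$V^\pi-\frac H2=\sum_{h=2}^Hc_h\,\mathbb E_\pi[g^\star(x_h)\mid s_h\text{ is a context}],\qquad c_h=\Big(1-\frac1H\Big)^{h-2}\frac{H-h}{2H}.$$
For $H\ge4$, we have $\Gamma:=\sum_hc_h\ge H/30$. For a fixed policy, the conditional law of $x_h$ does not depend on $g^\star$, and its context is uniform.

In the auxiliary experiment, the posterior mean of $g^\star$ vanishes outside at most $Q$ contexts. Thus $\mathbb EV^{\hat\pi}-H/2\le\Gamma\Delta Q/S$. On the other hand,
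$$\mathbb EV^\star-H/2=\Gamma\,\mathbb E\max_ag^\star(s,a)\ge\Gamma\Delta\big(1-e^{-1/2}-\tfrac1{16}\big)\ge0.33\,\Gamma\Delta.$$
The gap lies in $[0,2\Gamma\Delta]$ and has mean at least $0.32\Gamma\Delta$. It is therefore at least $0.1\Gamma\Delta\ge H^{3/2}\sqrt A\xi/4000$ with probability at least $0.11$. By Step 3, this probability exceeds $1/10$ in the real experiment, and hence on some fixed instance. □

## E Subroutines: algorithms and guarantees

### E.1 LOCALFIT: proof of Lemma 5

Let $n'$ be the number of records, or one if there are none. Put $T=\lceil n'\log J\rceil$.

**Algorithm 3: LOCALFIT**

1. Draw independent weights $w_1,\dots,w_J$. Form $I_j$ by keeping record $i$ with probability $w_j(o_i)$.
2. Let $\mathcal L_j$ be the log-likelihood on $I_j$, and let $P_j$ be the oracle output on $I_j$. Set
$$R_j(P)=\mathcal L_j(P_j)+\ell-\mathcal L_j(P),\qquad\kappa_j=\xi^2|I_j|+\ell,\qquad y_j(P)=\frac{\min\{n',R_j(P)\}}{n'\kappa_j}.$$
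3. Put $K=\sum_j\kappa_j$. For $t=1,\dots,T$, form probabilities $\lambda_j\propto\exp\sum_{t'<t}y_j(P^{t'})$. Let $P^t$ be the oracle output on the list containing $m_j=\lceil K\lambda_j/\kappa_j\rceil$ copies of each $I_j$.
4. Return $\widetilde P_h=\frac1T\sum_tP^t$.

**Step 1: analyze one subsample.** On $\Theta$ we have $R_j\ge0$ and $y_j\in[0,1]$. Apply Lemma 10 and (7) to every $I_j$. Then $|I_j|\le2\rho(w_j)+\ell$ and $\mathcal L_j(P_j)\le\mathcal L_j(P_h^\star)+2\ell$, so $R_j(\bar P_h)\le4\kappa_j$. Also $\mathcal L_j(P_h^\star)-\mathcal L_j(P)\le\kappa_j+R_j(P)$. Since $\rho(w_je_P)\le n'$, it follows that
$$\rho(w_je_P)\le\min\{n',R_j(P)\}+2\kappa_j\qquad(P\in\Theta).\tag{21}$$

**Step 2: combine the subsamples.** In every round, the oracle guarantee gives
$$K\sum_j\frac{\lambda_jR_j(P^t)}{\kappa_j}\le\sum_jm_jR_j(\bar P_h)+\ell\le4\sum_jm_j\kappa_j+\ell\le9K.$$
Thus $\sum_j\lambda_jy_j(P^t)\le9/n'$. Since $e^y\le1+2y$ on $[0,1]$,
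$$\sum_j\exp\sum_ty_j(P^t)\le Je^{18T/n'}.$$
Every $j$ therefore has $\frac1T\sum_ty_j(P^t)\le19/n'$. By (21) and convexity, $\rho(w_j\tilde e_h)\le21\kappa_j$. All sampled weights are thus regular.

**Step 3: extend to unsampled weights.** There are at most $|\Theta|^T$ possible outputs. For each of them, regularity is a deterministic property of the weight. Suppose that the irregular fraction for one possible output exceeds $(T\log|\Theta|+\ell)/J$. Then all $J$ sampled weights are regular for it with probability at most $|\Theta|^{-T}e^{-\ell}$. A union bound completes the proof. □

### E.2 COVER and PLAN: proof of Lemma 6

**Step 1: estimate the integrals.** The integral in (2) equals $\mathbb E_{s\sim\hat p}(1-t\widehat N_h(s)/\hat p(s))_+$, whose integrand is bounded. Likewise, $2D^2(p,q)$ is the integral of $(\sqrt p-\sqrt q)^2/(p+q)\in[0,1]$ against $p+q$.

All measures in (5) have known mass at most $m$ and can be sampled after normalization. All except $q'$ have computable densities. By (8), we may replace $q'$ by an average of polynomially many simulated rows. Monte Carlo averaging now shows that (2) and (5) are estimable.

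**Step 2: interpolate from a core set.** A mixture $Q_h$ of $T$ kernels has features $\phi=(\phi_1,\dots,\phi_T)/\sqrt T$ of norm at most one. For $0\le f\le1$, we have $[Q_hf]=\phi^\top\theta_f$ with $\|\theta_f\|\le\sqrt d$.

Set $\zeta=\xi^2/(20H^2)$ and $\lambda=\zeta^2/(9d)$. At each stage maintain a set $\mathcal C_h$, initially one arbitrary pair, and put $\Sigma_h=\lambda I+\sum_{z\in\mathcal C_h}\phi(z)\phi(z)^\top$. Call $x$ *spanned* if $\phi(x)^\top\Sigma_h^{-1}\phi(x)\le1$.

For spanned $x$, the coefficients $a_z(x)=\phi(x)^\top\Sigma_h^{-1}\phi(z)$ lie in $[-1,1]$. The residual $\phi(x)-\sum_za_z(x)\phi(z)=\lambda\Sigma_h^{-1}\phi(x)$ has norm at most $\sqrt\lambda$. Therefore
$$\Big|[Q_hf](x)-\sum_{z\in\mathcal C_h}a_z(x)[Q_hf](z)\Big|\le\zeta/3.\tag{22}$$
We will add only unspanned pairs. Each addition at least doubles $\det\Sigma_h$, so $|\mathcal C_h|\le M_0=O(Td\log(1/\lambda))$.

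**Step 3: solve stopped problems.** Consider a problem that pays an estimable $g_h(x)$ and continues with an estimable probability $c_h(x)$. At an unspanned pair it instead stops with a prescribed payoff. Assume that all values lie in $[0,1]$.

We construct randomized action-value estimates backward. Let $v_{h+1}(s)$ be the mean of the largest estimate at $s$, with $v_{H+1}=0$. By simulation, estimate $[Q_hv_{h+1}](z)$ within $\zeta/(3M_0)$ at every core pair. At a spanned pair, interpolate these values as in (22), and combine the result with fresh estimates of $g_h$ and $c_h$ of mean error $\zeta/(6A)$. Clip all estimates to $[0,1]$.

Each stage adds at most $\zeta$ to the expected maximal error over actions. The greedy policy, which is Markov and randomized, thus loses at most $2H^2\zeta=\xi^2/10$.

**Step 4: build the core sets.** Take $g=0$, $c=1$ and payoff one at unspanned pairs. Simulate the greedy policy $\lceil10\ell/\xi^2\rceil$ times. If it meets an unspanned pair, add that pair and restart. There are at most $HM_0$ restarts. On termination, with the stated confidence, every policy meets an unspanned pair with probability at most $\xi^2/5$.

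For COVER, run this procedure on stages $1,\dots,h-1$. Let $\omega_h$ draw $z\in\mathcal C_{h-1}$ uniformly, and then draw from $Q_{h-1}(\cdot|z)\times U$. Applying (22) to $\max_af(\cdot,a)$ proves claim 1 with $M=AM_0$. For $h\le1$, use $s_1$ with a uniform action.

For PLAN, repeat Step 3 with payoff zero at unspanned pairs. The resulting policy is $\xi^2/2$-optimal for the unstopped problem. Taking $g=r/H$ and $c=1$ proves claim 3. Taking $g=u$ and $c=1-u$ gives the objective $\mathbb E[1-\prod_h(1-u_h)]$, in which the dummy-stage factors are constants. This objective lies between $\frac12C_Q^\pi(u)$ and $C_Q^\pi(u)$, which proves claim 2. □
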